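\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,times,cite,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{assmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rmrk}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\hspace*{\fill}$\Box$\par\medskip}

\title{\LARGE\bf The memory cost of MAX-consensus in open multi-agent systems with announced departures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anonymous agents with values in a fixed finite set gossip in uniformly random pairs, join and leave, and send one last message when they leave. The MAX-consensus algorithm of Abdelrahim, Hendrickx and Heemels for this setting uses a counter that can grow without bound even if at most two agents are ever present. We ask what this memory is needed for, when the answer must be found almost surely once arrivals and departures stop. With constant memory, the computable functions are exactly those that count each value up to a threshold and modulo a constant. The maximum is one of them, while majority, median and average are not. Every function outside this class takes $\Theta(\log n)$ bits, where $n$ is the largest number of agents simultaneously present. Constant memory is also slow: the best worst-case expected number of interactions until the estimates of the maximum can no longer change is $\Theta(n^2)$. Any subquadratic algorithm needs $\log_2 n$ bits, and for each $\varepsilon>0$, $O(\log n)$ bits suffice for $O(n^{1+\varepsilon})$ interactions, without knowledge of $n$ and however many agents have left.
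\end{abstract}

\section{Introduction}

A group of agents with fixed membership computes the maximum of its values very cheaply. Each agent stores one estimate, two agents that meet keep the larger one, and $N$ agents are done after $O(N\log N)$ random interactions on average. In an \emph{open} system this rule fails, because an estimate can outlive the agent it came from.

Abdelrahim, Hendrickx and Heemels \cite{AHH} repaired the rule under a weak hypothesis: a leaving agent sends one message to one random agent. Their algorithm still needs only $O(N\log N)$ interactions after the last arrival or departure. It attaches to each estimate a counter $\kappa$, which departures increase. If an agent joins, the older one leaves, and this is repeated, then $\kappa$ tends to infinity in a system of at most two agents. The memory thus depends on the length of the history, and no function of the size bounds it.

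In this paper, we ask \emph{what this counter is needed for}. What can be computed from last messages with bounded memory, and how fast? We keep the complete graph and the almost sure correctness of \cite{AHH}, take values from a fixed finite set, and measure memory against the peak size $n$, which the agents do not know. We prove the following.
\begin{itemize}
\item Constant memory computes exactly the functions that count each value up to a threshold and modulo a constant, MAX among them (Theorem~\ref{thm:char}).
\item All other functions take $\Theta(\log n)$ bits (Theorem~\ref{thm:gap}).
\item With constant memory, MAX-consensus takes $\Omega(N^2)$ expected interactions to stabilize in the worst case, that is, to exclude any further change of the estimates. This order is attained. Moreover, the system can enter a regime, which it never leaves, where \emph{every} arrival that changes the answer is this slow (Theorem~\ref{thm:time}).
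\item With $O(\log n)$ bits, the maximum, the median and the exact average stabilize in $O(N^{1+\varepsilon}+N\log n)$ expected interactions, for any fixed $\varepsilon>0$ (Theorem~\ref{thm:fast}).
\end{itemize}
So the counter is not needed for correctness. Some growing memory is needed for speed, but for near-linear speed it only has to grow with the size.

Later work on open systems has treated maximum tracking \cite{DFG} and averaging, where a leaving agent hands over its surplus mass \cite{HJR}. In the gossip model, such masses are not bounded by any function of the size (see Section~\ref{sec:fastalg}). On fixed graphs of bounded degree, finite automata can track the maximum and approximate the average \cite{HOT}.

Closed systems of finite-state gossiping agents are known as population protocols, and compute exactly the semilinear predicates, including majority \cite{AAER}. This power survives if agents wait for the protocol to release them before leaving \cite{Raskin}. With silent departures, outputs that must follow the population cannot be held forever \cite{DE}; the size can be counted with high probability and held for a polynomial time \cite{DG}. The class of Theorem~\ref{thm:char} appears in \cite{CEF} as a \emph{sufficient} condition for tolerating crashes, in a sense that lets the output still count crashed agents. To our knowledge, the power of a single last message had not been determined.

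Our proofs borrow several tools. Theorem~\ref{thm:time} follows the bottleneck method of \cite{CCDS,DS}, whose lower bounds do not cover MAX, since MAX is fast in closed systems. Lemma~\ref{lma:gap} is an analogue of the memory gap of \cite{CMNPS}, which for closed systems ends at order $\log\log n$ bits. Our algorithms use the ranking rule of \cite{CIW} (the tower protocol in \cite{CEF}), quantized averaging \cite{KBS}, and rounding to fractions of bounded denominator, as in \cite{CBLM}. The main new ingredients are a padding lemma for last messages (Lemma~\ref{lma:pad}) and the fact that mass can be handed over modulo an integer without losing the exact average (Lemma~\ref{lma:decode}).

Sections~\ref{sec:not} and \ref{sec:prob} give the notation and the model. Section~\ref{sec:const} deals with constant memory and Section~\ref{sec:log} with growing memory. Section~\ref{sec:concl} compares the results and discusses their limits.

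\section{Notation}\label{sec:not}

Let $\N=\{0,1,\dots\}$. We identify finite multisets over a set $A$ with finitely supported vectors $u\in\N^A$, and write $|u|$ for the sum of the entries and $e_a$ for a unit vector. Inequalities, minima and residues of vectors are taken entrywise. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the set of values, the function and the algorithm, but never on the size or the history of the system.

\section{Problem statement}\label{sec:prob}

\begin{assmp}
Intrinsic values belong to a fixed finite set $\Sigma\subset\mathbb{R}$ with $|\Sigma|\ge2$, and any two agents can communicate.
\end{assmp}

This assumption holds throughout. Our lower bounds also apply to algorithms for real values, by restricting them to $\Sigma$.

An \emph{algorithm} has a countable set of states. The state of agent $i$ determines its value $x_i\in\Sigma$, which never changes, and its estimate $y_i$. The system starts with the arrival of a first agent, and each later time step is one of three events.
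\begin{itemize}
\item \emph{Arrival.} An agent of value $a$ joins in a fixed state $\iota(a)$.
\item \emph{Departure.} An agent that is not alone leaves. A uniformly chosen remaining agent reads the state of the leaving agent and updates its own.
\item \emph{Gossip.} An ordered pair $(i,j)$ of distinct agents is chosen uniformly, and both update their states.
\end{itemize}
Updates depend only on the two states involved. They may be randomized in our lower bounds, and are deterministic in our algorithms. The \emph{schedule}, which lists the event types, the arriving values and the leaving agents, is arbitrary and fixed in advance.

A \emph{history} is a finite sequence of events, with their outcomes, that has positive probability under some schedule. Its \emph{peak size} is the largest number of agents simultaneously present. A \emph{configuration} is a multiset of states, and it is \emph{reachable} if some history ends in it. Let $Q_n$ be the set of states occurring in histories of peak size at most $n$, and let $Q=\bigcup_nQ_n$. The algorithm uses $\log_2|Q_n|$ \emph{bits}, and is \emph{finite-state} if $Q$ is finite. For the algorithm of \cite{AHH}, $Q_2$ is already infinite.

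The \emph{census} $\nu(C)\in\N^\Sigma$ counts the agents of each value in a configuration $C$, and $N$ denotes the current number of agents. The goal is to compute a given function $f$ of the census, such as $\mathrm{MAX}(\nu)=\max\{a:\nu_a>0\}$. We define $f(0)$ arbitrarily, and write $f(C)$ for $f(\nu(C))$.

\begin{defn}
An algorithm is \emph{eventually correct} for $f$ if, under every schedule with finitely many arrivals and departures and a final census $\nu$ with $|\nu|\ge2$, almost surely all estimates equal $f(\nu)$ from some time on.
\end{defn}

\begin{defn}
A configuration is \emph{$y$-stable} if all estimates equal $y$ in it and in every configuration that gossip can produce from it. For $|C|\ge2$, the \emph{stabilization time} $\tau(C)$ is the number of gossip steps needed to reach an $f(C)$-stable configuration from $C$.
\end{defn}

The analysis in \cite{AHH} bounds the time until all counters and estimates agree, so it gives $\E\tau=O(N\log N)$.

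We will use two facts about an eventually correct algorithm and a reachable $C$ with $|C|\ge2$.
\begin{itemize}
\item[(F1)] If $C$ is $y$-stable, then $y=f(C)$.
\item[(F2)] If $Q$ is finite, gossip can lead from $C$ to an $f(C)$-stable configuration.
\end{itemize}
The first holds because $C$ occurs with positive probability under some schedule, which may continue with gossip only. For the second, gossip from $C$ is a finite Markov chain. It enters a closed class and visits all its configurations infinitely often, so all of them have correct estimates.

\begin{defn}
The function $f$ is \emph{monadic} if there are integers $K,P\ge1$ such that $f(\nu+Pe_a)=f(\nu)$ whenever $\nu_a\ge K$. Equivalently, for some function $g$,
\begin{equation}\label{eq:g}
f(\nu)=g\big(\min(\nu,K),\ \nu\bmod P\big).
\end{equation}
\end{defn}

The name follows \cite{CEF}. The maximum, the second largest value and the parity of $N$ are monadic. Majority, median and average are not.

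\section{Memory is constant}\label{sec:const}

\subsection{Algorithm description}

Let $f$ be as in \eqref{eq:g}. For later use we also allow $K=\infty$ and $P=1$, in which case every $f$ has this form.

Besides $x_i$ and $y_i$, agent $i$ has a \emph{rank} $r_i\ge1$ and may hold a \emph{token} $(c,z)$, with $c\in\N^\Sigma$ and $z\in(\mathbb{Z}/P\mathbb{Z})^\Sigma$. We write $z_i$ for the second component of the token of $i$, and set $z_i=0$ if it has none. The vectors $z_i$ keep track of the census modulo $P$. The entry $c_a$ counts the agents of value $a$ found since the token was last reset, and the ranks prevent an agent from being counted twice. The rules are given in Algorithm~\ref{alg:count}.

\begin{algorithm}[h]
\caption{Counting with a token}\label{alg:count}
\begin{algorithmic}[1]
\Statex \textbf{Arrival of $i$}
\State $r_i\gets1$; $i$ holds $(0,e_{x_i})$; $y_i\gets f(e_{x_i})$
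\Statex \textbf{Departure of $\ell$, with recipient $j$}
\State $j$ holds $(0,\ z_j+z_\ell-e_{x_\ell})$
\Statex \textbf{Gossip of $(i,j)$}
\If{both hold tokens}
\State $i$ holds $(0,z_i+z_j)$ and $j$ holds none
\EndIf
\If{$x_i=x_j$ and $r_i=r_j<K$}
\State $r_j\gets r_j+1$\label{ln:raise}
\EndIf
\If{one of them holds a token $(c,z)$}
\For{$h=i,j$, with $a=x_h$}
\If{$r_h>c_a$}
\State $c_a\gets c_a+1$; $r_h\gets c_a$\label{ln:count}
\EndIf
\EndFor
\State $y_i,y_j\gets g(c,z)$
\Else
\State $y_j\gets y_i$
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{Eventual correctness}

\begin{lma}\label{lma:token}
There is always at least one token, and $\sum_iz_i\equiv\nu\pmod P$. Whenever there is only one token, each rank $1,\dots,c_a$ is held by an agent of value $a$, for every $a\in\Sigma$. In particular $c\le\min(\nu,K)$ at those times.
\end{lma}

\begin{pf}
Every rule preserves the first two statements. For the third, any arrival after the first leaves at least two tokens. If a single token remains after the first arrival, a departure or a merger, it has $c=0$. Line~\ref{ln:raise} leaves the old rank with agent $i$. Line~\ref{ln:count} moves an agent whose rank exceeded the old $c_a$ to the new rank $c_a$.
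\end{pf}

\begin{lma}\label{lma:upper}
Algorithm~\ref{alg:count} is eventually correct for $f$. From every reachable configuration with $N\ge2$ agents, $\E\tau=O(\min(K,N)^3N^2)$.
\end{lma}

\begin{pf}
Let $K'=\min(K,N)$. When there are $l$ tokens, a step merges two of them with probability $l(l-1)/(N(N-1))$. A single token therefore remains after at most $N^2$ steps on average. From then on $z\equiv\nu$, and $c$ does not decrease.

Suppose $c_a<\min(\nu_a,K)$, and fix $c_a+1$ agents of value $a$. Their ranks do not decrease while $c_a$ is unchanged. As long as all these ranks are at most $c_a$, two of them are equal, and the corresponding agents meet with probability at least $1/N^2$ per step. After at most $K'^2$ such meetings, one rank exceeds $c_a$. With probability at least $1/N^2$ per step, that agent then takes part in an interaction involving the token, and $c_a$ increases. Each of the at most $|\Sigma|K'$ increases thus takes at most $(K'^2+1)N^2$ steps on average.

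Now $c=\min(\nu,K)$. By Lemma~\ref{lma:token} the token can no longer change, and its holder has the estimate $f(\nu)$. For the other agents we use the classical duality of the voter model. Trace their estimates backwards from $t$ steps later: a lineage at $j$ ends when $j$ meets the token holder, and otherwise moves to $i$ when $(i,j)$ is chosen. A lineage that ends carries the estimate $f(\nu)$. When $l$ distinct lineages remain, their number drops with probability $l(l+1)/(N(N-1))$ per step. So the probability that some estimate is wrong after $t$ steps is at most $\Prob(S>t)$, for a variable $S$ of mean at most $\sum_{l\ge1}N^2/(l(l+1))=N^2$. Once all estimates are right, the configuration is stable. Summing over $t$ concludes the proof.
\end{pf}

\subsection{No other function is computable}

For the rest of this section, fix a finite-state algorithm, and set $s=|Q|$ and $\Pi=s!$.

\begin{defn}
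A configuration $C$ is \emph{aged} if $C+\Pi u$ is reachable for every $u\in\N^Q$.
\end{defn}

The agents of an aged configuration cannot exclude that further agents are present, in any states, in groups of $\Pi$.

\begin{lma}\label{lma:pad}
(i) If $C$ is aged, then so are all $C+\Pi u$ and all configurations obtained from $C$ by an event.
(ii) From any reachable configuration, an aged one can be reached in a number of events that depends only on the algorithm.
\end{lma}

\begin{pf}
(i) The first claim is immediate. For the second, an event leading from $C$ to $C'$ also leads from $C+\Pi u$ to $C'+\Pi u$.

(ii) Choose any present agent and call it the \emph{collector}. For each $q\in Q$, fix a history that ends with some agent in state $q$. Replay this history with newcomers, who communicate only among themselves. Then keep one newcomer in state $q$, and let the others leave in a fixed order, all sending their messages to the collector. If the departure rule is randomized, use one fixed possible outcome for each pair of states. This block of events adds one agent in state $q$, applies a fixed map $\varphi_q:Q\to Q$ to the state of the collector, and changes nothing else.

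After at most $s\le\Pi$ iterations, every orbit of $\varphi_q$ lies on a cycle, whose length divides $\Pi$. Hence $\varphi_q^{j\Pi}=\varphi_q^{\Pi}$ for all $j\ge1$. Go through $Q$ in a fixed order and repeat the block of each $q$ exactly $\Pi(1+u_q)$ times. The final state of the collector does not depend on $u$. The result is thus $C^*+\Pi u$, where $C^*$ is the result for $u=0$. So $C^*$ is aged.
\end{pf}

The next lemma is the standard truncation argument of \cite{AAER}.

\begin{lma}\label{lma:trunc}
There is an integer $\beta\ge2$ with the following property. If $D$ is $y$-stable and $E(q)\le D(q)$ for every $q$ with $D(q)<\beta$, then $E$ is $y$-stable.
\end{lma}

\begin{pf}
For each of the finitely many estimates $y$, the configurations that are not $y$-stable form an upward closed subset of $\N^Q$. By Dickson's lemma it has finitely many minimal elements. Let $\beta\ge2$ bound all their entries. If $E$ were not $y$-stable, some minimal element $F$ would satisfy $F\le E$. Then $F(q)\le D(q)$ both when $D(q)<\beta$ and when $D(q)\ge\beta$, so $D$ would not be $y$-stable.
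\end{pf}

\begin{thm}\label{thm:char}
A function $f$ has an eventually correct finite-state algorithm if and only if it is monadic. In that case it has one with $\E\tau=O(N^2)$ from every reachable configuration.
\end{thm}

\begin{pf}
If $f$ is monadic, Algorithm~\ref{alg:count} has $r_i,c_a\le K$, so it is finite-state, and Lemma~\ref{lma:upper} applies. Conversely, we show that an eventually correct finite-state algorithm forces
\begin{equation}\label{eq:per}
f(\nu+\Pi e_a)=f(\nu)\quad\text{whenever }\nu_a\ge s\beta.
\end{equation}
Start from an aged configuration. Let agents with census $\nu$ join and all earlier agents leave. By (F2), gossip can then lead to an $f(\nu)$-stable configuration $D$, which is aged by Lemma~\ref{lma:pad}. Since $\nu_a\ge s\beta$, some state $q$ of value $a$ has $D(q)\ge\beta$. The configuration $D+\Pi e_q$ is reachable, and is $f(\nu)$-stable by Lemma~\ref{lma:trunc}. Now (F1) gives \eqref{eq:per}.
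\end{pf}

\begin{rmrk}
Approximation does not help. For $\Sigma=\{0,1\}$ and $\varepsilon<1/2$, no finite-state algorithm ensures that the estimates almost surely end up staying within $\varepsilon$ of the average. Indeed, the proofs of (F2) and Lemma~\ref{lma:trunc} also work for the property that all estimates stay below $1/2$. Take $\nu_1=s\beta$ and $\nu_0$ large. The configuration $D$ above has this property, and so has $D+j\Pi e_q$ for a state $q$ of value $1$ and all $j$. But its average tends to $1$ with $j$.
\end{rmrk}

\subsection{Stabilization time}

In a closed system, news of a larger value spreads like an epidemic. We now show that an aged system cannot settle on such news quickly, because outdated agents could imitate it.

\begin{thm}\label{thm:time}
For every finite-state algorithm that is eventually correct for $f$, there is $\gamma>0$ with the following property. Let $C$ be any aged configuration with $N-1\ge2$ agents, and let $C_0$ result from $C$ by an arrival such that $f(C_0)\ne f(C)$. Then $\Prob(\tau(C_0)\le t)\le\gamma t/N^2$ for all $t\in\N$, and $\E\tau(C_0)\ge N^2/(2\gamma)$.
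\end{thm}

\begin{pf}
Consider any gossip sequence $C_0,C_1,\dots,C_t=D$ that ends in an $f(C_0)$-stable configuration. We show that it contains a meeting of two agents in rare states.

\emph{(a) States that can be eliminated.} Let $W_0=\{q:D(q)>s\beta\}$. Given $W_{l-1}$, look for states $p_l\notin W_{l-1}$ and $w_l\in W_{l-1}$ whose interaction, in one of the two orders, can leave both agents in $W_{l-1}$. If there are such states, set $W_l=W_{l-1}\cup\{p_l\}$. Let $W$ be the last set obtained. By construction, an interaction with exactly one participant outside $W$ leaves at least one participant outside $W$.

Agents keep their values, so by induction every state of $W$ has the same value $b$ as some state of $W_0$. For such a value, $\nu_b(C)\ge\nu_b(D)-1\ge s\beta$. Call a \emph{move} either a gossip step or the addition of $\Pi$ agents in one state of $W$. By Lemma~\ref{lma:pad} and \eqref{eq:per}, every configuration $E$ obtained from $C$ by moves is reachable and has $f(E)=f(C)$.

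\emph{(b) Some step has both participants outside $W$.} Suppose not. We imitate the sequence without the newcomer, constructing by moves $E_0=C,E_1,\dots,E_t$ such that
\begin{equation}\label{eq:dom}
E_j(q)\le C_j(q)\quad\text{for all }q\notin W.
\end{equation}
This holds for $j=0$. Let the step from $C_j$ to $C_{j+1}$ involve states $p$ and $w$, with $w\in W$. If $p\in W$ or $E_j(p)<C_j(p)$, take $E_{j+1}=E_j$. Then \eqref{eq:dom} persists, since outside $W$ only the count of $p$ can drop, and by at most one. Otherwise $E_j(p)=C_j(p)\ge1$. Add $\Pi$ agents in state $w$ to $E_j$ and perform the same interaction with the same outcome. Both sides of \eqref{eq:dom} change by the same amount.

Starting from $E_t$, we now eliminate the states $p_l$ in decreasing order of $l$. For each agent in state $p_l$, add $\Pi$ agents in state $w_l$, and let it interact with one of them so that both end in $W_{l-1}$. This creates only states of $W_{l-1}$. The final configuration $E$ vanishes on $W\setminus W_0$ and equals $E_t$ outside $W$. Hence $E(q)\le D(q)$ for all $q\notin W_0$, and $E$ is $f(C_0)$-stable by Lemma~\ref{lma:trunc}. But $E$ is reachable and $f(E)=f(C)\ne f(C_0)$, which contradicts (F1).

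\emph{(c) The last such step is unlikely.} After the last step with both participants outside $W$, the number of agents outside $W$ never decreases, by (a). In $D$ this number is at most $s^2\beta$. Just before that step it was thus at most $J=s^2\beta+2$, so each participant was in a state held by at most $J$ agents.

In any configuration, at most $sJ$ agents are in states held by at most $J$ agents. Whatever the past, a step selects two of them with probability at most $(sJ/N)^2$. A union bound over $t$ steps gives the first claim, with $\gamma=(sJ)^2$. Finally, $\E\tau\ge\sum_{t\ge0}\max(0,1-\gamma t/N^2)\ge N^2/(2\gamma)$.
\end{pf}

\begin{rmrk}
Aged configurations do not require a hostile schedule. Consider random arrivals and departures that bring the size below some bound infinitely often, and suppose that each possible event has conditional probability at least a positive function of the size. By Lemma~\ref{lma:pad} and the conditional Borel--Cantelli lemma, the system is almost surely aged from some time on. This time may be very long.
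\end{rmrk}

\section{Memory is not constant}\label{sec:log}

\subsection{Amount of memory}

We first show that memory cannot grow slowly with $n$.

\begin{lma}\label{lma:gap}
If an algorithm is not finite-state, then $|Q_n|\ge n$ for all $n\ge1$.
\end{lma}

\begin{pf}
Define $U_n$ like $Q_n$, but let agents also vanish without a message. Then $U_n\subseteq Q_{n+1}$, because one extra agent that never gossips can receive the messages of all vanishing agents.

Suppose $U_n$ is finite. It contains all states $\iota(a)$ and $Q$ is infinite, so some rule applied to states $p,p'\in U_n$ can produce a state outside $U_n$. Produce an agent in state $p$ and let all others vanish. Keep it idle while producing $p'$ with at most $n$ further agents, and apply the rule. This shows $U_{n+1}\supsetneq U_n$. Since $|U_1|=|Q_1|\ge2$, induction gives $|Q_{n+1}|\ge|U_n|\ge n+1$.
\end{pf}

Ranks, unlike the counter $\kappa$, are bounded by the peak size.

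\begin{lma}\label{lma:rank}
Suppose that newcomers have rank $1$, and that a rank increases only when two agents of equal rank meet and one of them is raised by one. If at some time all ranks are at most $\rho$, and from then on at most $n$ agents are present, then no later rank exceeds $\rho+n-1$.
\end{lma}

\begin{pf}
Let $A_l$ be the number of agents of rank at least $\rho+l$. We claim that $A_l\le n-l$ for $0\le l\le n$. This holds initially, and always for $l=0$. For $l\ge1$, $A_l$ increases only when one of two agents of rank $\rho+l-1$ is raised. The other keeps its rank and $A_{l-1}$ is unchanged, so afterwards $A_l\le A_{l-1}-1\le n-l$. In particular $A_n=0$.
\end{pf}

\begin{thm}\label{thm:gap}
Every function $f$ has an eventually correct algorithm that uses $O(\log n)$ bits. If $f$ is not monadic, every eventually correct algorithm uses at least $\log_2n$ bits.
\end{thm}

\begin{pf}
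Use Algorithm~\ref{alg:count} with $K=\infty$ and $P=1$. By Lemma~\ref{lma:rank} with $\rho=1$, ranks are at most $n$. So is every $c_a$, by the test preceding line~\ref{ln:count}. Estimates are values of $f$ on $\{0,\dots,n\}^\Sigma$. Hence $|Q_n|$ is polynomially bounded, and Lemma~\ref{lma:upper} gives correctness. The lower bound follows from Theorem~\ref{thm:char} and Lemma~\ref{lma:gap}.
\end{pf}

\subsection{Algorithm description}\label{sec:fastalg}

We now use $O(\log n)$ bits to gain speed. Assume that $f(\nu)=F(\nu/|\nu|)$ depends only on the proportions of the values, as the maximum, the median and the average do.

A natural way to compute proportions is to average masses, each leaving agent handing over what it holds minus what it brought \cite{HJR}. These masses are unbounded: two newcomers of different values may average, leave opposite surpluses to two idle agents, and be followed by another such pair. We therefore reduce masses modulo an integer. This shifts the average by an unknown amount, but the shift has a form that can be recognized and removed if $N$ is small enough compared with the modulus. As $N$ is unknown, we run several moduli in parallel and let the ranks select one.

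Fix an integer $k\ge2$. The \emph{scales} are the numbers $m=2^{2^j}$, $j\in\N$. Let $\langle u\rangle$ be the least scale that is at least $u$, so that $\langle u\rangle\le u^2$ for $u\ge2$. Set
\begin{gather*}
B_m=2m^3,\qquad M_m=3m^5,\\
\lo(R)=\langle R^k\rangle,\qquad \hi(R)=\langle(2R^k)^k\rangle.
\end{gather*}
Agent $i$ stores its value, a rank $r_i$, and the largest rank $R_i$ it has heard of. For each scale $m$ and each $a\in\Sigma$, it has a register $w_i^{m,a}\in\{0,\dots,M_m-1\}$. The \emph{default} content $\delta_i^{m,a}$ is $B_m$ if $x_i=a$ and $0$ otherwise. Under Algorithm~\ref{alg:fast}, registers with $m>\hi(R_i)$ keep their default content, so they are not stored.

\begin{algorithm}[h]
\caption{Averaging with modular handover}\label{alg:fast}
\begin{algorithmic}[1]
\Statex \textbf{Arrival of $i$}
\State $r_i,R_i\gets1$; all registers take their default content
\Statex \textbf{Departure of $\ell$, with recipient $j$}
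\State $R_j\gets\max(R_j,R_\ell)$
\For{all scales $m\le\hi(R_j)$ and all $a\in\Sigma$}
\State $w_j^{m,a}\gets(w_j^{m,a}+w_\ell^{m,a}-\delta_\ell^{m,a})\bmod M_m$
\EndFor
\Statex \textbf{Gossip of $(i,j)$}
\If{$r_i=r_j$}
\State $r_j\gets r_j+1$
\EndIf
\State $R_i,R_j\gets\max(R_i,R_j,r_j)$
\For{all scales $m\le\hi(R_i)$ and all $a\in\Sigma$}
\State $v\gets(w_i^{m,a}+w_j^{m,a})/2$
\State $w_i^{m,a}\gets\lfloor v\rfloor$; $w_j^{m,a}\gets\lceil v\rceil$
\EndFor
\end{algorithmic}
\end{algorithm}

We say that $w$ \emph{decodes to} $\pi$ at scale $m$ if there are fractions $\pi\in[0,1]$ and $\theta$, both with denominator at most $m$, such that
\[
|w-B_m\pi-M_m\theta|<m.
\]
The estimate is a function of the state. If, at the scale $m=\lo(R_i)$, each $w_i^{m,a}$ decodes to some $\pi_a$ and $\sum_a\pi_a=1$, then $y_i=F((\pi_a)_a)$. Otherwise $y_i=f(e_{x_i})$.

The scales above $\lo(R_i)$ are averaged in advance. Ranks keep rising for a long time, and this must not disturb the estimates.

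\subsection{Eventual correctness}

\begin{lma}\label{lma:decode}
At a given scale, a number decodes to at most one $\pi$. In a reachable configuration with $N\le m$ agents, let $\mu$ be the mean of the registers $w_i^{m,a}$. Then every $w$ with $|w-\mu|<m$ decodes to $\nu_a/N$.
\end{lma}

\begin{pf}
Distinct fractions with denominators at most $m$ differ by at least $1/m^2$. Two numbers $B_m\pi+M_m\theta$ with different $\theta$ therefore differ by at least $M_m/m^2-B_m=m^3\ge2m$. With equal $\theta$ and different $\pi$, they differ by at least $B_m/m^2=2m$. This proves uniqueness.

All three rules preserve the congruence
\[
\textstyle\sum_iw_i^{m,a}\equiv B_m\nu_a\pmod{M_m}.
\]
This includes the scales skipped at a departure, where the leaving agent holds its default content. Hence $\mu=B_m\nu_a/N+M_m\lambda/N$ for some integer $\lambda$, and we can take $\theta=\lambda/N$.
\end{pf}

\begin{thm}\label{thm:fast}
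Let $f$ depend only on the proportions, and fix $k\ge2$. Algorithm~\ref{alg:fast} is eventually correct for $f$ and uses $O(\log n)$ bits. After any history of peak size $n$ that ends with $N\ge2$ agents,
\[
\E\tau=O\big(N^{1+2/k}+N\log n\big).
\]
The first term can be dropped if $(\max_iR_i)^k\ge N$.
\end{thm}

\begin{pf}
By Lemma~\ref{lma:rank}, $r_i\le R_i\le n$. A register of scale $m$ takes $O(\log m)$ bits, and $\log m$ doubles from one scale to the next. The memory is thus $O(\log\hi(n))=O(\log n)$. We split the execution into three phases.

\emph{(a) Some $R_i$ satisfies $R_i^k\ge N$.} Until this happens, all ranks are at most the largest integer $\rho$ with $\rho^k<N$, and $\rho\le N/2$. By the Cauchy--Schwarz inequality, the chosen agents have equal ranks with probability at least $(N/\rho-1)/(N-1)\ge1/(2\rho)$. Each such meeting raises the sum of the ranks, so at most $N\rho$ of them occur in this phase. Its expected length is at most $2N\rho^2\le2N^{1+2/k}$.

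Let $\bar R=\max_iR_i$ at the end of the phase, so $\bar R^k\ge N$ and $\bar R\ge2$. By Lemma~\ref{lma:rank}, under every possible continuation by gossip,
\begin{equation}\label{eq:R}
R_i\le\bar R+N-1\le2\bar R^k\quad\text{for all }i.
\end{equation}

\emph{(b) All $R_i$ are at least $\bar R$.} This is an epidemic, of expected length at most $\sum_{l=1}^{N-1}\frac{N(N-1)}{2l(N-l)}=O(N\log N)$.

Let $I$ be the set of scales from $\lo(\bar R)$ to $\hi(\bar R)$. All of them are at least $N$. From now on they are averaged in every interaction, and \eqref{eq:R} shows that $\lo(R_i)\in I$ forever. Since $(2\bar R^k)^k\le(\bar R^k)^{2k}$, we have $|I|\le1+\lceil\log_2 2k\rceil$.

\emph{(c) The registers with scales in $I$ are balanced.} Fix $m\in I$ and $a\in\Sigma$, and drop them from the notation. Gossip preserves the mean $\mu$. An interaction of $(i,j)$ lowers $\Phi=\sum_i(w_i-\mu)^2$ by $\lfloor(w_i-w_j)^2/2\rfloor$, so $\Phi$ never increases. For a uniform pair, the mean of $(w_i-w_j)^2$ is $2\Phi/(N-1)$. When $\Phi\ge N$, the expected decrease is thus at least
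\[
\frac{\Phi}{N-1}-\frac12\ge\frac{\Phi}{2N}.
\]
So $\E[\Phi\,\mathbf{1}_{\Phi\ge N}]$ contracts by a factor $1-1/(2N)$ at each step. Initially $\Phi\le NM_m^2$, and after $t$ steps
\[
\Prob(\Phi\ge N)\le M_m^2\,e^{-t/(2N)}.
\]
The expected time until $\Phi<N$ is $O(N\log M_m)=O(N\log n)$. We add this over the $|I||\Sigma|=O(1)$ pairs $(m,a)$.

After phase (c), and under every continuation by gossip, all these registers satisfy $|w_i-\mu|<\sqrt N\le m$. By Lemma~\ref{lma:decode}, every agent decodes the exact proportions, whichever scale of $I$ it uses. The configuration is therefore $f(\nu)$-stable.
\end{pf}

\begin{rmrk}
Departures do not lower $\max_iR_i$. Once phase (a) has been completed at some size, it is never needed again at that size or below, and $\E\tau=O(N\log n)$ there.
\end{rmrk}

For a given algorithm, let $\mathcal{T}(n)$ be the supremum of $\E\tau(C)$ over all $C$ with $|C|\ge2$ that end a history of peak size at most $n$.

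\begin{cor}
Among eventually correct algorithms for MAX:
\begin{itemize}
\item[(i)] every finite-state algorithm has $\mathcal{T}(n)=\Omega(n^2)$, and one has $\mathcal{T}(n)=O(n^2)$;
\item[(ii)] every algorithm with $\mathcal{T}(n)=o(n^2)$ uses at least $\log_2n$ bits;
\item[(iii)] for each $\varepsilon>0$, some algorithm uses $O(\log n)$ bits and has $\mathcal{T}(n)=O(n^{1+\varepsilon})$.
\end{itemize}
\end{cor}

\begin{pf}
For (i), fix a history ending in an aged configuration. Let an agent of value $\min\Sigma$ join and all others leave. Then let $n-2$ more agents of value $\min\Sigma$ join, followed by one of value $\max\Sigma$. For large $n$ the peak size is $n$, and Theorem~\ref{thm:time} applies to the last arrival. The upper bound is in Theorem~\ref{thm:char}. Part (ii) follows from (i) and Lemma~\ref{lma:gap}. Part (iii) is Theorem~\ref{thm:fast} with $k\ge2/\varepsilon$.
\end{pf}

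\section{Discussion and Conclusion}\label{sec:concl}

For values in a fixed finite set, we have determined up to a constant factor how many bits each function requires when departures are announced, and how many bits subquadratic MAX-consensus requires. Table~\ref{tab} compares the results for MAX.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Bits & Expected stabilization time\\
\midrule
Closed system & $O(1)$ & $O(N\log N)$\\
Counter of \cite{AHH} & unbounded & $O(N\log N)$\\
Algorithm~\ref{alg:count} & $O(1)$ & $O(N^2)$, optimal for $O(1)$ bits\\
Algorithm~\ref{alg:fast} & $O(\log n)$ & $O(N^{1+\varepsilon}+N\log n)$\\
\bottomrule
\end{tabular}
\caption{MAX-consensus with $N$ agents and peak size $n$.}\label{tab}
\end{table}

Two kinds of questions remain open.

\emph{Weaker guarantees:} Our lower bounds rely on almost sure correctness, since they use histories of very small probability. They do not rule out algorithms that are allowed a small probability of error. Also, Theorem~\ref{thm:time} concerns the time after which estimates \emph{cannot} change. They may in fact stop changing earlier, and we prove no quadratic lower bound for that earlier time.

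\emph{Optimal speed:} We do not know whether $O(\log n)$ bits allow exactly the $O(N\log N)$ stabilization time of the unbounded counter after every history. Algorithm~\ref{alg:fast} achieves it once its ranks are large enough, provided that $n$ is polynomially bounded in $N$. Its memory is linear in $|\Sigma|$, and we do not know whether this dependence is necessary for MAX.

\end{document}
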